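# MINIMUM INFORMATION DISTRIBUTIONS AND MINIMAX M- AND R-ESTIMATORS IN NEIGHBOURHOODS OF A STRONGLY UNIMODAL LAW

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $G$ be a strongly unimodal distribution, that is, one with a log-concave density. We prove that in a Lévy, Prohorov or $\varphi$-divergence neighbourhood of $G$, the infimum of Fisher information for location, if finite, is attained by a strongly unimodal distribution. Neither smoothness nor symmetry is assumed, and the radius is restricted only so that not all of the mass can escape to infinity. The proof rests on a discrete maximum principle and needs no formula for the minimizer.

We then show that the minimax variance property for R-estimators, taken over distributions of finite information, holds in all Lévy neighbourhoods of a continuous $G$ if and only if $G$ is strongly unimodal. For symmetric strongly unimodal $G$ and symmetric errors it also holds in Prohorov and total variation neighbourhoods. If in addition $G$ has a positive density, then in each of the three kinds of neighbourhood a monotone M-estimator attains the best possible exponent for the probability of an error exceeding a given size, with bounds valid for every sample size.

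*AMS subject classifications.* Primary 62F35; secondary 62G35, 60E15.

*Key words and phrases.* Robust estimation, minimum Fisher information, log-concavity, Lévy and Prohorov neighbourhoods, R-estimators, large deviations.

## 1. INTRODUCTION AND SUMMARY

Suppose that $X_1,\dots,X_n$ are independent with distribution function $F(x-\theta)$, and that $F$ is known only to belong to a class $\mathcal F$. Huber's (1964) theory for estimating $\theta$ starts from a member $F_0$ of $\mathcal F$ which minimizes
$$I(F)=\int\psi_F^2\,dF,\qquad \psi_F=-f'/f .$$
Here $I(F)=\infty$ unless $F$ has an absolutely continuous density $f$. We write $I(\mathcal F)$ for the infimum. All distributions in this paper have total mass one.

We consider three families of neighbourhoods of a distribution $G$:
$$\mathcal P_{\varepsilon,\delta}(G)=\{F\mid G(x-\delta)-\varepsilon\le F(x)\le G(x+\delta)+\varepsilon\ \text{ for all }x\},\quad 0\le\varepsilon<\tfrac12, \tag{1.1}$$
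$$\Pi_{\varepsilon,\delta}(G)=\{F\mid F(B)\le G(B^\delta)+\varepsilon\ \text{ for all closed }B\},\quad 0\le\varepsilon<1, \tag{1.2}$$
$$\mathcal D_{\varphi,r}(G)=\{F\mid D_\varphi(F,G)\le r\},\quad 0\le r<\varphi(0)+\varphi'(\infty). \tag{1.3}$$
Here $\delta\ge0$ and $B^\delta$ is the closed $\delta$-neighbourhood of $B$. The function $\varphi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $\varphi(1)=0$ and $\varphi'(\infty)=\lim\varphi(y)/y$. If $F=F_a+F_s$ is the Lebesgue decomposition with respect to $G$, then
$$D_\varphi(F,G)=\int\varphi(dF_a/dG)\,dG+\varphi'(\infty)F_s(\mathbb R).$$
With $\delta=0$, the Lévy and Prohorov neighbourhoods (1.1) and (1.2) become Kolmogorov and total variation neighbourhoods. The family (1.3) contains the Kullback–Leibler, chi-square and Hellinger balls. It also contains the gross errors model, for which $\varphi=\infty$ on $[0,1-\varepsilon)$ and $\varphi=0$ elsewhere.

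Two questions recur in this theory. The first is whether $\psi_0=\psi_{F_0}$ is monotone, so that Huber's M-estimator minimizes a convex function. The second is whether the R-estimator which is efficient at $F_0$ is also minimax; see Section 4.7 of Huber (1981). Sacks and Ylvisaker (1982) showed that convexity of $\mathcal F$ does not ensure this.

Positive answers have come from calculating $F_0$. For gross errors, $F_0$ was found by Huber (1964), and R-estimators were treated by Jaeckel (1971). For Kolmogorov neighbourhoods of the normal law, $F_0$ was found by Huber (1964) and Sacks and Ylvisaker (1972), and R-estimators were treated by Collins (1983). Wiens (1986) found $F_0$ for other centres $G$. The closest work to ours is that of Collins and Wiens (1989), who settled both questions in $\mathcal P_{\varepsilon,\delta}(G)$ for smooth symmetric $G$ such that $2\psi_G'-\psi_G^2$ is strictly decreasing on $(0,\infty)$ and $\psi_G(0+)\geq0$. They also treated certain other $G$ when $\varepsilon$ is large. Their condition implies strong unimodality, and it fixes the pattern in which $F_0$ touches the boundary of the neighbourhood. For a general strongly unimodal $G$ no such pattern is available.

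In Section 2 we answer the first question without calculating $F_0$. The neighbourhoods (1.1)–(1.3) of a strongly unimodal $G$ share a simple invariance property, and this property alone yields a strongly unimodal $F_0$ (Theorem 1 and Corollary 1). An example shows that the conclusion can fail for Wasserstein balls.

In Section 3 we first apply the same principle at a fixed distance between parameter values. For symmetric errors and a symmetric, positive, log-concave central density, this gives upper and lower bounds on the minimax probability of $|T_n-\theta|>a$ among all estimators. The bounds hold for every $n$ and have the same exponent (Theorem 2). Sievers (1978) studied this exponent for a known error distribution, and van Parys and Zwart (2026) study the related problem of estimating a heavy-tailed mean. Two-point lower bounds such as ours are far from attainable in general symmetric location models (Compton and Valiant, 2025). Huber's (1968) finite sample theory is different in that it admits asymmetric errors.

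We then turn to the second question. For strongly unimodal $G$, Theorem 3 establishes the minimax property for R-estimators in Lévy neighbourhoods. It does the same in Kullback–Leibler balls when $G$ has a positive density and finite information, and in Prohorov neighbourhoods under symmetry. Theorem 4 gives the converse in the Lévy case.

## 2. MINIMUM INFORMATION DISTRIBUTIONS

In Theorems 1 and 2 we assume:

**A)** $G$ has a log-concave density $g$ which is positive on $\mathbb R$.

Positivity is removed in Corollary 1. For an interval $A$ of positive length, bounded or not, define
$$F^A(B)=F(B\setminus A)+F(A)\,G(B\mid A).$$
Thus the mass which $F$ places in $A$ is redistributed there in proportion to $G$. Of the class $\mathcal F$ we assume:

**B)** $\mathcal F$ is non-empty and weakly closed, and $(1-t)F+tF^A\in\mathcal F$ for all $F\in\mathcal F$, all $t\in[0,1]$ and all such intervals $A$.

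**C)** There are a compact interval $K$ and a number $\beta>0$ such that $F(K)\ge\beta$ for all $F\in\mathcal F$.

Taking $A=\mathbb R$ in B) shows that $G\in\mathcal F$.

We use two standard facts. By Strassen's (1965) theorem, $F\in\Pi_{\varepsilon,\delta}(G)$ if and only if there are $X\sim F$ and $Y\sim G$ with $P(|X-Y|>\delta)\le\varepsilon$. Also, $D_\varphi$ is convex and weakly lower semicontinuous in the pair $(F,G)$, and is not increased by applying a Markov kernel to both arguments (Liese and Vajda, 1987). In particular the classes (1.1)–(1.3) are convex, and membership is preserved under weak limits of $(F,G)$.

**LEMMA 1.** *Under A), each of the classes (1.1)–(1.3) satisfies B) and C).*

*Proof.* By convexity we need only check B) for $t=1$. The map $F\mapsto F^A$ is given by a Markov kernel which fixes $G$. This settles (1.3).

Membership in (1.1) means that the graph of $v\mapsto F(G^{-1}(v))$ lies between the graphs of
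$$G(G^{-1}(v)-\delta)-\varepsilon\qquad\text{and}\qquad G(G^{-1}(v)+\delta)+\varepsilon .$$
These functions have derivatives $g(x-\delta)/g(x)$ and $g(x+\delta)/g(x)$, where $x=G^{-1}(v)$. By A), the first function is convex and the second is concave, so the closed region between them is convex. Passing from $F$ to $F^A$ replaces part of the graph by a chord, and the chord stays in the region.

For (1.2), take a Strassen pair $(X,Y)$ and replace $X$ by $Y$ whenever $|X-Y|>\delta$. This shows that $F$ is within total variation distance $\varepsilon$ of some $H\in\mathcal P_{0,\delta}(G)$. Then $F^A$ is within $\varepsilon$ of $H^A\in\mathcal P_{0,\delta}(G)$. The quantile functions of $H^A$ and $G$ differ by at most $\delta$, so $F^A\in\Pi_{\varepsilon,\delta}(G)$.

Condition C) is immediate for (1.1) and (1.2) from the restrictions on $\varepsilon$. If it failed for (1.3), there would be intervals $K_j$ and members $F_j$ with $G(K_j)\to1$ and $F_j(K_j)\to0$. Reducing both measures to the two cells $K_j$, $K_j^c$ and using lower semicontinuity would give $r\ge\varphi(0)+\varphi'(\infty)$. □

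The next lemma is the maximum principle on which the paper rests. Let $\gamma=(\gamma_i)_{i\in\mathbb Z}$ be a positive probability sequence. Say that a set $\mathcal S$ of probability sequences *admits transfers* if the following holds. Whenever $p\in\mathcal S$, $|i-j|=1$ and $p_j/\gamma_j>p_i/\gamma_i$, moving any sufficiently small mass from $j$ to $i$ gives another member of $\mathcal S$. For an integer $m\ge1$ put
$$W_m(p)=\sum_i(p_ip_{i+m})^{1/2}.$$

**LEMMA 2.** *Suppose that $\gamma_{i+1}/\gamma_i$ is non-increasing, that $\mathcal S$ admits transfers, and that $p$ maximizes $W_m$ over $\mathcal S$. If $m>1$, suppose also that $p$ is positive. Then $p$ is positive and $p_{i-m}/p_i$ is non-decreasing in $i$.*

*Proof.* If $m=1$ and $p_i=0<p_j$ with $|i-j|=1$, then moving mass $t$ from $j$ to $i$ raises $W_1$ by at least $(tp_j)^{1/2}-O(t)$. Hence $p$ is positive in all cases. Put $u_i=p_i^{1/2}$ and
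$$b_i=\frac{u_{i-m}+u_{i+m}}{u_i}=2\frac{\partial W_m}{\partial p_i},\qquad s_i=\frac{p_{i+1}/\gamma_{i+1}}{p_i/\gamma_i},\qquad L_i=u_{i+1}u_{i+m}-u_iu_{i+m+1}.$$
We must show that every $L_i\ge0$. Expanding both sides verifies the identity
$$L_i-L_{i-m}=u_iu_{i+1}(b_i-b_{i+1}).$$
If $s_i>1$, mass may be moved from $i+1$ to $i$, and so $b_i\le b_{i+1}$. If $s_i<1$, then likewise $b_i\ge b_{i+1}$. Thus
$$s_i>1\ \Rightarrow\ L_i\le L_{i-m},\qquad\qquad s_i<1\ \Rightarrow\ L_{i-m}\le L_i. \tag{2.1}$$
The inequality $L_i<0$ says that $p_{i+1}/p_i<p_{i+m+1}/p_{i+m}$. By the hypothesis on $\gamma$,
$$L_i<0\ \Rightarrow\ s_i<s_{i+m}. \tag{2.2}$$

Suppose that $L_i<0$. By (2.2), either $s_{i+m}>1$ or $s_i<1$. In the first case (2.1) gives $L_{i+m}\le L_i<0$, and then (2.2) gives $s_{i+2m}>s_{i+m}>1$. By induction $L_{i+km}\le L_i$ for all $k\ge0$. In the second case $L_{i-m}\le L_i<0$ and $s_{i-m}<s_i<1$, and by induction $L_{i-km}\le L_i$ for all $k\ge0$. Both conclusions are impossible, because $L_j\to0$ as $|j|\to\infty$. □

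To apply the lemma, choose a mesh $\tau>0$ and set
$$A_i=[i\tau,(i+1)\tau),\quad \gamma_i=G(A_i),\quad p(F)=(F(A_i))_i,\quad H_p=\sum_ip_i\,G(\cdot\mid A_i). \tag{2.3}$$
The ratio $\gamma_{i+1}/\gamma_i$ is a weighted average of $g(x+\tau)/g(x)$ over $A_i$, and so is non-increasing under A). Under B), $H_{p(F)}\in\mathcal F$ whenever $F\in\mathcal F$: redistribute in one cell after another and pass to the limit. The set $\{p\mid H_p\in\mathcal F\}$ admits transfers, by B) with $A=A_i\cup A_{i+1}$.

For $F$ with a density $f$, and $a>0$, define
$$\rho_F(a)=\int[f(x-a)f(x+a)]^{1/2}dx ,$$
and let $\rho(a)$ be the supremum of $\rho_F(a)$ over the members of $\mathcal F$ which have densities.

**THEOREM 1.** *Assume A), B), C) and $I(\mathcal F)<\infty$. Then there is a strongly unimodal $F_0\in\mathcal F$ with $I(F_0)=I(\mathcal F)$. Moreover*
$$\lim_{a\downarrow0}\,2(1-\rho(a))/a^2=I(\mathcal F). \tag{2.4}$$

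*Proof.* Recall that $I(F)<\infty$ exactly when $v=f^{1/2}$ belongs to the Sobolev space $H^1(\mathbb R)$, and that then $I(F)=4\int v'^2$. In that case
$$2(1-\rho_F(a))=\int[v(x+a)-v(x-a)]^2dx\le a^2I(F).$$
So the upper limit in (2.4) is at most $I(\mathcal F)$. Let $\kappa$ be the lower limit. It suffices to find a strongly unimodal $F_0\in\mathcal F$ with $I(F_0)\le\kappa$.

Choose $a_k\downarrow0$ and $F_k\in\mathcal F$, with densities $f_k$, such that $2(1-\rho_{F_k}(a_k))/a_k^2\to\kappa$. Fix $k$ and use (2.3) with $\tau=2a_k$. Let $\mathcal S$ consist of those $p$ for which $H_p\in\mathcal F$ and
$$\sum_i(p_i-c\gamma_i)^+\le\int(f_k-cg)^+dx\qquad\text{for all }c>0. \tag{2.5}$$
This set contains $p(F_k)$. It admits transfers, since by convexity a small transfer does not increase the left side of (2.5). It is closed in $\ell^1$, and it is tight because the right side of (2.5) tends to $0$ as $c\to\infty$. Hence it is compact, and the continuous function $W_1$ has a maximizer $p=p^{(k)}$ on it.

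By Lemma 2, $p$ is a positive log-concave sequence. The Cauchy–Schwarz inequality on each cell gives
$$W_1(p)\ge W_1(p(F_k))\ge\rho_{F_k}(a_k).$$
Let $w_k=(p_i/\tau)^{1/2}$ on $A_i$, and let $v_k$ be the piecewise linear function which agrees with $w_k$ at the points $i\tau$. Then $\int v_k^2\le\int w_k^2=1$, and
$$4\int v_k'^2=\frac{2(1-W_1(p))}{a_k^2}\le\kappa+o(1),\qquad \sup|v_k-w_k|^2\le\frac{2(1-W_1(p))}{\tau}\to0 .$$

The $v_k$ are thus bounded in $H^1(\mathbb R)$. Along a subsequence, $v_k$ and $w_k$ converge locally uniformly to some $v\in H^1(\mathbb R)$ with $4\int v'^2\le\kappa$. The inequalities $p_{(i+j)/2}^2\ge p_ip_j$, for $i+j$ even, pass to the limit, so the continuous function $v$ is log-concave. By C), $v(x_0)>0$ for some $x_0$. Choose $x_-<x_0<x_+$ with $v(x_\pm)<v(x_0)/2$. Convergence on $[x_-,x_+]$ and log-concavity of $p^{(k)}$ then give $w_k(x)\le c_1e^{-c_2|x|}$ for all large $k$, with fixed $c_1,c_2>0$. Therefore $v^2$ is the density of a distribution $F_0$, and $w_k^2\to v^2$ in $L^1$.

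The density $w_k^2$ and the distribution $H_{p^{(k)}}$ give the same mass to each cell. Hence $H_{p^{(k)}}\to F_0$ weakly, and $F_0\in\mathcal F$. Finally $I(F_0)=4\int v'^2\le\kappa$. □

**COROLLARY 1.** *Let $G$ be any strongly unimodal distribution, and let $\mathcal N(G)$ be one of the classes (1.1)–(1.3). If $I(\mathcal N(G))<\infty$, then this infimum is attained by a strongly unimodal member of $\mathcal N(G)$.*

*Proof.* Let $\Phi_s$ be the $N(0,s^2)$ law. Then $G*\Phi_s$ satisfies A) (Ibragimov, 1956). If $F\in\mathcal N(G)$, then $F*\Phi_s\in\mathcal N(G*\Phi_s)$ and $I(F*\Phi_s)\le I(F)$. So by Theorem 1, $\mathcal N(G*\Phi_s)$ has a member with a log-concave density $v_s^2$ and information at most $I(\mathcal N(G))$. The proof of C) in Lemma 1 is uniform over the tight family of centres $G*\Phi_s$, $s\le1$. The compactness argument in the proof of Theorem 1 therefore applies to the $v_s$ as $s\downarrow0$. It gives a strongly unimodal weak limit, with information at most $I(\mathcal N(G))$, and this limit lies in $\mathcal N(G)$. □

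The same compactness argument, applied to the minimizers in shrinking neighbourhoods, shows that for strongly unimodal $G$ and $\varepsilon>0$,
$$I(\Pi_{\varepsilon+\eta,\delta+\eta}(G))\to I(\Pi_{\varepsilon,\delta}(G))\qquad\text{as }\eta\downarrow0. \tag{2.6}$$

For uniqueness we use one more condition:

**D)** There is an open interval $S$ whose closure carries every member of $\mathcal F$, and some member with finite information has a continuous density which is positive on $S$.

For strongly unimodal $G$, this holds in (1.1) and (1.2) whenever $\varepsilon+\delta>0$. If $\varepsilon>0$, take $S=\mathbb R$ and the member $G*\Phi_s$ with $s$ small. If $\varepsilon=0$, convolve $G$ with the density $\delta^{-1}\cos^2(\pi x/2\delta)$ on $[-\delta,\delta]$. In (1.3), D) holds under A) if $I(G)<\infty$.

**LEMMA 3.** *Let $\mathcal F$ be convex and satisfy D), and let a strongly unimodal $F_0$ minimize information in $\mathcal F$. Then $\{f_0>0\}=S$, $F_0$ is the only minimizer, and*
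$$\int(\psi_F-\psi_0)^2dF\le I(F)-I(F_0)\qquad\text{for all }F\in\mathcal F\text{ with }I(F)<\infty. \tag{2.7}$$

*Proof.* This is Huber's variational argument. The integrand of $I((1-t)F_0+tF)$ is convex in $t$, so monotone convergence allows us to differentiate at $t=0$ under the integral. The derivative is non-negative, and equals
$$I(F)-I(F_0)-\int_{\{f_0>0\}}(\psi_F-\psi_0)^2dF .$$
Take for $F$ the member provided by D). If the interval $\{f_0>0\}$ had an endpoint in $S$, then $\psi_0$ would be square integrable near that endpoint. So $\log f_0$ would be bounded there, contrary to the continuity of $f_0$. Thus $\{f_0>0\}=S$, and (2.7) follows. If $I(F)=I(F_0)$, then (2.7) gives $f'=-\psi_0f$ a.e. on $S$, whence $f=f_0$. □

**Remarks:**

1. Assumption B) is preserved under intersections. So under A), for any $F$ with finite information there is a single strongly unimodal $F^*$, with $I(F^*)\le I(F)$, which lies in *every* neighbourhood (1.1)–(1.3) that contains $F$.

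2. Convexity cannot replace B). Let $g(x)=\frac12e^{-|x|}$, and let $\mathcal F$ be the Wasserstein ball $\int_0^1(F^{-1}-G^{-1})^2du\le r$, with $r>0$. This class is convex and weakly closed, and satisfies C) and D). Suppose it had a strongly unimodal minimizer $F_0$. By Lemma 3, $F_0$ is symmetric and $f_0>0$. Also $F_0\ne G$, since a small dilation of $G$ lowers the information. Put $\Delta=F_0^{-1}-G^{-1}$, $h=f_0\circ F_0^{-1}$ and $J=-h'=\psi_0\circ F_0^{-1}$, so that $I(F_0)=\int h'^2$ and $(F_0^{-1})'=1/h$. Vary $h$ by smooth functions of compact support in $(0,1)$, keeping $F_0^{-1}$ fixed near $0$. The Lagrange multiplier rule gives
$$J'(u)=\lambda\,h(u)^{-2}\int_u^1\Delta$$
with $\lambda\ge0$. Since $J$ is non-decreasing and non-constant, $\lambda>0$ and $\int_u^1\Delta\ge0$.

   The function $k(u)=h(u)/(1-u)$ is the mean of $J$ over $(u,1)$, and so is non-decreasing. On $(\frac12,1)$ we have $\Delta'=(k^{-1}-1)/(1-u)$. If $k$ ever exceeded $1$, then $\Delta\to-\infty$, which is impossible. So $k\le1$, and $\Delta$ increases from $\Delta(\frac12)=0$ to values at least $c>0$. But then $J'(u)\ge\lambda c/(1-u)$ near $1$, so that $k\to\infty$. This is a contradiction.

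## 3. MINIMAX PROPERTIES OF M- AND R-ESTIMATORS

Inequality (2.7) contains Huber's theorem that the M-estimator with score $\psi_0$ has minimax asymptotic variance. Section 2 shows that this score is monotone. The case $m>1$ of Lemma 2 gives a statement for finite samples, with no regularity conditions on $F$.

**THEOREM 2.** *Assume A), B) and C). Suppose that $G$ is symmetric about $0$, and that $\mathcal F$ is convex and invariant under reflection about $0$. Fix $a>0$ and write $\rho=\rho(a)$. Then $0<\rho<1$, and:*

*(i) There is a non-decreasing odd function $\psi_a$, not depending on $n$, whose M-estimator $T_n$ satisfies*
$$P_{F,\theta}(|T_n-\theta|>a)\le2\rho^n$$
*for all $n$, all $\theta$ and all symmetric $F\in\mathcal F$.*

*(ii) For any estimator $T_n$ whatever, the supremum of this probability over $\theta$ and symmetric $F\in\mathcal F$ is at least*
$$\tfrac12\,\rho^n\exp\{-[2n(\rho^{-1}-1)]^{1/2}\}.$$

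*Proof.* Since $G\in\mathcal F$, $\rho>0$. The $L^2$ distance between $f^{1/2}$ and its translate by $2aj$ is at most $j[2-2\rho_F(a)]^{1/2}$. So if $\rho=1$, members of $\mathcal F$ would give mass at least $\beta/2$ to arbitrarily many disjoint translates of $K$. Hence $\rho<1$.

(i) For integers $c\ge1$, let $\mathcal F_c$ consist of the members of $\mathcal F$ with a density satisfying $g/c\le f\le cg$. This class satisfies B). Use (2.3) with $\tau=2a/m$, and let $\mathcal S=\{p\mid H_p\in\mathcal F_c\}$. This set is convex, is compact in $\ell^1$, admits transfers, and is invariant under $i\mapsto-1-i$. The concave function $W_m$ therefore has a symmetric maximizer $p$ on $\mathcal S$, and $p$ is positive. Put $w=p_i^{1/2}$ on $A_i$, and
$$\psi^{(c)}(x)=\log[w(x-a)/w(x+a)] .$$
This function is odd off a countable set. By Lemma 2 it is non-decreasing.

We now argue as in the theory of tests between convex sets (Birgé, 1984). Let $F\in\mathcal F_c$ be symmetric and put $q=p(F)\in\mathcal S$. The bounds defining $\mathcal F_c$ permit termwise differentiation of $W_m((1-t)p+tq)$ at $t=0$. With $b_i$ as in Lemma 2, this gives $\frac12\sum q_ib_i\le W_m(p)$. By the symmetry of $p$ and $q$,
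$$\int\exp\{\psi^{(c)}(x-a)\}\,dF=\sum_iq_i\,(p_{i-m}/p_i)^{1/2}=\tfrac12\sum_iq_ib_i\le W_m(p). \tag{3.1}$$
Next,
$$W_m(p)-\rho_{H_p}(a)=\sum_i\Big(\frac{p_ip_{i+m}}{\gamma_i\gamma_{i+m}}\Big)^{1/2}\Big\{(\gamma_i\gamma_{i+m})^{1/2}-\int_{A_i}[g(x)g(x+2a)]^{1/2}dx\Big\}.$$
The terms in braces are non-negative, so the sum is at most $c\,[W_m(\gamma)-\rho_G(a)]$. This tends to $0$ as $m\to\infty$, because the histograms of $g$ converge to $g$ in $L^1$. Choose $m=m(c)$ so that $W_m(p)\le\rho+1/c$.

By Helly's theorem, a subsequence of the $\psi^{(c)}$ converges pointwise to a non-decreasing $\psi:\mathbb R\to[-\infty,\infty]$ which is odd off a countable set. By (3.1) and Fatou's lemma, $\int e^{\psi(x-a)}dF\le\rho$ for all symmetric $F\in\bigcup_c\mathcal F_c$. Taking $F=G$ shows that $\psi<\infty$ everywhere, and hence that $\psi$ is finite. Put $\psi_a(x)=\frac12[\psi(x-)+\psi(x+)]$.

Every symmetric $F\in\mathcal F$ is a weak limit of symmetric members of $\bigcup_c\mathcal F_c$. To see this, redistribute $F$ in each interval of a fine finite partition of $\mathbb R$, mix in a small multiple of $G$, and symmetrize. The left-continuous version of $\psi_a$ is lower semicontinuous, so
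$$\int\exp\{\psi_a((x-a)-)\}\,dF\le\rho\qquad\text{for all symmetric }F\in\mathcal F. \tag{3.2}$$

Since $\rho<1$, $\psi_a$ is not identically zero. Thus $\ell(x)=\int_0^x\psi_a$ is convex and even, and tends to $\infty$ with $|x|$. Let $T_n$ be the midpoint of the set of minimizers of $\sum\ell(X_i-t)$, and take $\theta=0$. If $T_n>a$, the right derivative of this sum at $t=a$ is non-positive; that is, $\sum\psi_a((X_i-a)-)\ge0$. By (3.2) and Markov's inequality, this event has probability at most $\rho^n$. By symmetry, so does the event $T_n<-a$.

(ii) Since $\rho_F(a)$ is concave in $F$, there are symmetric $F\in\mathcal F$ with positive densities and with $\rho_F(a)$ arbitrarily close to $\rho$. Fix one of them and let $b>a$. Let $E_*$ denote expectation when the $X_i$ have the symmetric density $[f(x-b)f(x+b)]^{1/2}/\rho_F(b)$, and put
$$Z_i=\tfrac12\log[f(X_i-b)/f(X_i+b)].$$
Then $E_*\cosh Z_i=1/\rho_F(b)$, so $E_*Z_i^2\le2(\rho_F(b)^{-1}-1)$. By symmetry $E_*Z_i=0$. No value of $T_n$ is within $a$ of both $b$ and $-b$. So the error probabilities at $\theta=\pm b$ have sum at least
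$$\int\min\Big\{\prod f(x_i-b),\prod f(x_i+b)\Big\}dx=\rho_F(b)^nE_*e^{-|\sum Z_i|}\ge\rho_F(b)^n e^{-(nE_*Z_1^2)^{1/2}},$$
by Jensen's inequality. Now let $b\downarrow a$, and then let $\rho_F(a)\to\rho$. □

**Remark 3.** By Lemma 1, Theorem 2 applies to each of (1.1)–(1.3) when $G$ is symmetric and satisfies A). It shows that the minimax large deviation exponent is exactly $-\log\rho(a)$. If $I(\mathcal F)<\infty$, $a_n\to0$ and $na_n^2\to\infty$, then by (2.4) the minimax probability of an error exceeding $a_n$ is
$$\exp\{-(1+o(1))\,na_n^2\,I(\mathcal F)/2\}.$$

We now consider R-estimators. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. Let $\mathcal H$ be the space of absolutely continuous $h$ on $[0,1]$ with $h(0)=h(1)=0$ and $h'\in L^2$. If $I(F)<\infty$, put
$$J_F=\psi_F\circ F^{-1},\qquad h_F(u)=-\int_0^uJ_F .$$
The substitution $u=F(x)$ shows that $\|J_F\|^2=I(F)$, $h_F\in\mathcal H$ and $f=h_F\circ F$. Conversely, if $h\in\mathcal H$ is positive on $(0,1)$, then any primitive of $1/h$ is the quantile function of an $F$ with finite information and $h_F=h$. Truncation and integration by parts give
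$$-\langle\Lambda,h'\rangle\ge0\qquad\text{if }\Lambda\in L^2\text{ is non-decreasing and }0\le h\in\mathcal H. \tag{3.3}$$

A *score* is a non-zero $J\in L^2(0,1)$ with $\int J=0$. The asymptotic variance of the corresponding R-estimator is given by
$$V(J,F)=\frac{\int_0^1J^2}{[\int J(F(x))f'(x)\,dx]^2}=\frac{\|J\|^2}{\langle J,J_F\rangle^2}. \tag{3.4}$$
This refers to the one-sample problem when $F$ is symmetric and $J(1-u)=-J(u)$. In general it refers to the two-sample problem, up to a factor depending on the sample sizes. Like Collins and Wiens (1989), we take (3.4) as the criterion and leave aside conditions for asymptotic normality.

Say that *the minimax property holds for R-estimators* in $\mathcal F$ if some score $J$ has $V(J,F)\le1/I(\mathcal F)$ for all $F\in\mathcal F$ with $I(F)<\infty$. No smaller bound is possible, since $V(J,F)\ge1/I(F)$.

The following lemma is where strong unimodality of $F_0$ is used. The connection between monotone scores and majorants of $h_F$ also underlies the work of Feng, Kao, Xu and Samworth (2024) on a single error distribution.

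**LEMMA 4.** *Under the hypotheses of Lemma 3, let $F\in\mathcal F$ have finite information, and let $h\in\mathcal H$ satisfy $h\ge h_F$. Then $\|h'\|^2\ge I(\mathcal F)$.*

*Proof.* The function $\Lambda=\psi_0\circ F^{-1}$ is non-decreasing, and it lies in $L^2$ by (2.7). By (2.7), and by (3.3) applied to $h-h_F$,
$$I(\mathcal F)\le2\langle\Lambda,J_F\rangle-\|\Lambda\|^2\le-2\langle\Lambda,h'\rangle-\|\Lambda\|^2\le\|h'\|^2 .\qquad\square$$

We combine this with averaging of quantile functions, which is the displacement interpolation of McCann (1997). Related convexity arguments for rank procedures appear in Gastwirth and Wolff (1968) and Collins (1983).

**THEOREM 3.** *Let $G$ be strongly unimodal, and let $\mathcal F$ be one of the following:*

*(i) $\mathcal P_{\varepsilon,\delta}(G)$, with $\varepsilon+\delta>0$;*

*(ii) a Kullback–Leibler ball $\{F\mid\int\log(f/g)\,dF\le r\}$, where $g>0$ and $I(G)<\infty$;*

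*(iii) $\Pi_{\varepsilon,\delta}(G)$, with $\varepsilon+\delta>0$ and $G$ symmetric about $0$.*

*Let $F_0$ be the unique minimum information distribution in $\mathcal F$, and let $J_0=J_{F_0}$. Then*
$$V(J_0,F)\le V(J_0,F_0)=1/I(F_0)$$
*for every $F\in\mathcal F$ with finite information, where in case (iii) $F$ is also required to be symmetric.*

*Proof.* Corollary 1 and Lemma 3 apply in each case. It suffices to prove that
$$\langle J_0,J_F\rangle\ge I(F_0). \tag{3.5}$$
We may assume that $f>0$ on $S$. Indeed, the mixtures $F_\eta=(1-\eta)F+\eta F_0$ have this property. As $\eta\downarrow0$, the $J_{F_\eta}$ are bounded in $L^2$, and $h_{F_\eta}\to h_F$ at continuity points of $F^{-1}$. So $J_{F_\eta}\to J_F$ weakly, and (3.5) passes to the limit.

Write $F_1=F$, $Q_j=F_j^{-1}$ and $h_j=h_{F_j}$ for $j=0,1$. For $0<t<1$, let $F_t$ have quantile function $Q_t=(1-t)Q_0+tQ_1$. Then
$$h_t:=\frac1{Q_t'}=\Big(\frac{1-t}{h_0}+\frac t{h_1}\Big)^{-1}\le(1-t)h_0+th_1=:\bar h_t .$$
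The weighted harmonic mean is a Lipschitz function of its two arguments. Hence $h_t\in\mathcal H$ and $I(F_t)<\infty$. We shall show that
$$\|(1-t)J_0+tJ_F\|^2=\|\bar h_t'\|^2\ge I(F_0). \tag{3.6}$$
Since $\|J_0\|^2=I(F_0)$, differentiating at $t=0$ then gives (3.5).

In case (i), $Q_t$ lies between $Q_0$ and $Q_1$, so $F_t(x)$ lies between $F_0(x)$ and $F_1(x)$. In case (ii),
$$\int\log(f_t/g)\,dF_t=-\int_0^1[\log Q_t'+\log g(Q_t)]\,du,$$
and the integrand on the right, with its sign, is convex in $t$. In both cases $F_t\in\mathcal F$, and Lemma 4 gives (3.6).

In case (iii) we may take $\varepsilon>0$, since $\Pi_{0,\delta}=\mathcal P_{0,\delta}$. By uniqueness $F_0$ is symmetric. We shall stretch $F_t$ into a member of a slightly larger neighbourhood. Fix $\eta>0$ with $\varepsilon+4\eta<1$.

For $j=0,1$, take a Strassen pair $X\sim F_j$, $Y\sim G$, made jointly symmetric by a random sign. Let $H_j$ be the law of the variable equal to $Y$ if $|X-Y|\le\delta$, and to $X$ otherwise. Then $H_j$ is symmetric, is within total variation distance $\varepsilon$ of $G$, and satisfies $|Q_j-H_j^{-1}|\le\delta$. Put $\tilde G=G*\Phi_s$, with density $\tilde g$, and $R_j=(H_j*\Phi_s)^{-1}$. Choose $s$ so small that $\tilde G$ is within total variation distance $\eta$ of $G$, and
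$$|Q_j-R_j|\le\delta+\eta\quad\text{off a set of Lebesgue measure at most }\eta,\qquad j=0,1. \tag{3.7}$$

Let $P_j=\tilde G\circ R_j$. Then $\int_0^1(P_j'-1)^+$ is the total variation distance between $\tilde G$ and $H_j*\Phi_s$. It is therefore at most $\varepsilon$, and by symmetry half of it comes from each side of $\frac12$. Hence
$$\hat P_j(u)=\tfrac12+\int_{1/2}^u\max(P_j',1)$$
maps $U=(\varepsilon/2,1-\varepsilon/2)$ into $(0,1)$. On $U$ define $\hat R_j=\tilde G^{-1}\circ\hat P_j$. Then $|\hat R_j|\ge|R_j|$, and $\tilde g$ is symmetric and unimodal, so
$$\hat R_j'=\frac{\max(P_j',1)}{\tilde g(\hat R_j)}\ge R_j',\qquad \tilde g(\hat R_j)\hat R_j'\ge1 .$$
Put $R=(1-t)R_0+tR_1$ and $\hat R=(1-t)\hat R_0+t\hat R_1$. Then $\hat R'\ge R'$. By the concavity of $\log\tilde g$ and of the logarithm, $\tilde g(\hat R)\hat R'\ge1$. Consequently, for every Borel set $B$,
$$\operatorname{Leb}\{u\in U\mid\hat R(u)\in B\}\le\tilde G(B). \tag{3.8}$$

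Let $\chi\ge0$ be smooth, with compact support in $U$, and equal to $1$ on the interval $U'$ of length $1-\varepsilon-\eta$ centred at $\frac12$. Let $F^*$ have quantile function
$$Q^*(u)=Q_t(u)+\int_{1/2}^u\chi\,(\hat R'-R').$$
The integrand is non-negative and Lipschitz, with compact support. Hence $1/Q^{*\prime}\in\mathcal H$, so that $I(F^*)<\infty$, and $h_{F^*}\le h_t\le\bar h_t$. On $U'$ we have $Q^*-\hat R=Q_t-R$. So by (3.7) and (3.8), for closed $B$,
$$F^*(B)\le(\varepsilon+\eta)+2\eta+\tilde G(B^{\delta+\eta})\le G(B^{\delta+\eta})+\varepsilon+4\eta .$$
Thus $F^*\in\Pi_{\varepsilon+4\eta,\delta+4\eta}(G)$. Lemma 4, applied in that class, gives $\|\bar h_t'\|^2\ge I(\Pi_{\varepsilon+4\eta,\delta+4\eta}(G))$. Letting $\eta\downarrow0$ and using (2.6) proves (3.6). □

In Lévy neighbourhoods, strong unimodality is also necessary.

**THEOREM 4.** *Let $G$ be any continuous distribution function, and consider radii $0<\varepsilon<\frac12$, $\delta\ge0$. The minimax property holds for R-estimators in $\mathcal P_{\varepsilon,\delta}(G)$ if and only if information is minimized there by a strongly unimodal distribution. Consequently the following are equivalent:*

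*(a) $G$ is strongly unimodal;*

*(b) the minimax property holds for all such $(\varepsilon,\delta)$;*

*(c) it holds along some sequence of such $(\varepsilon,\delta)$ tending to $(0,0)$.*

*If $G$ is symmetric about $0$, these statements remain true when only symmetric $F$, and scores with $J(1-u)=-J(u)$, are admitted.*

*Proof.* Write $\mathcal F=\mathcal P_{\varepsilon,\delta}(G)$. Choose $F_1=G*\Phi_s$ with $\sup|F_1-G|\le\varepsilon/2$. Then D) holds with $S=\mathbb R$, and $I(\mathcal F)<\infty$. Also $I(\mathcal F)>0$, by C) and the bound $\sup f\le\int|f'|\le I(F)^{1/2}$. If there is a strongly unimodal minimizer, the proof of Theorem 3(i) applies unchanged.

Conversely, suppose that a score $J$ has the minimax property. Then $\langle J,J_F\rangle\ne0$ for every $F\in\mathcal F$ with finite information. We may normalize $J$ so that $\|J\|^2=I(\mathcal F)$ and $\langle J,J_{F_1}\rangle>0$.

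We first show that $J$ is non-decreasing. Let $\zeta\ge0$ be smooth with compact support in $(0,1)$. For $M\ge0$, let $F^{(M)}$ have the same median as $F_1$, and let $h_{F^{(M)}}=h_{F_1}+M\zeta$. The two quantile functions differ by at most $\int_{\{\zeta>0\}}du/h_{F_1}$, whatever the value of $M$. Since $f_1$ is bounded, each point of $(0,1)$ has a neighbourhood such that, for $\zeta$ supported there, $F^{(M)}\in\mathcal F$ for all $M\ge0$. Then
$$\langle J,J_{F^{(M)}}\rangle=\langle J,J_{F_1}\rangle-M\langle J,\zeta'\rangle$$
never vanishes, which forces $\langle J,\zeta'\rangle\le0$. So the distributional derivative of $J$ is non-negative, and $J$ is a.e. equal to a non-decreasing function.

Now take a sequence $F_k\in\mathcal F$ with $I(F_k)\to I(\mathcal F)$. The minimax property gives $|\langle J,J_{F_k}\rangle|\ge I(\mathcal F)$, and the inner product is non-negative by (3.3). Hence
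$$\|J_{F_k}-J\|^2\le I(F_k)-I(\mathcal F)\to0 .$$
So $h_{F_k}$ converges uniformly to $h(u)=-\int_0^uJ$, which is concave and is positive on $(0,1)$. The medians of the $F_k$ are bounded, because $\varepsilon<\frac12$. Along a subsequence, $F_k^{-1}$ therefore converges to a primitive of $1/h$. The corresponding distribution $F_0$ lies in $\mathcal F$ and has $J_{F_0}=J$. It is thus strongly unimodal, with $I(F_0)=I(\mathcal F)$.

In the symmetric case the infimum of $I$ is unchanged, by convexity. The same proof works with $\zeta(u)+\zeta(1-u)$ in place of $\zeta(u)$, which doubles $\langle J,\zeta'\rangle$, and with symmetric $F_k$.

Finally, (a) implies (b) by Theorem 3, and (b) implies (c). Under (c), $G$ is a non-degenerate weak limit of strongly unimodal distributions, and so is strongly unimodal (Ibragimov, 1956). □

**Remarks:**

4. For the Cauchy and other $t$ distributions, Collins and Wiens (1989) proved the minimax property for large $\varepsilon$. Theorem 4 shows that no R-estimator has it when $\varepsilon>0$ and $\delta\geq0$ are both sufficiently small.

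5. Theorem 3 covers fewer classes than Corollary 1. We make no claim about R-estimators in the other divergence neighbourhoods, such as Hellinger balls, or about asymmetric members of Prohorov neighbourhoods.
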